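# Polynomial-time completion of Gaussian tensor trains with at least polylogarithmic rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor of order $d$, mode size $n$ and tensor-train (TT) ranks at most $r$ is described by $dnr^2$ numbers. Published global guarantees for recovering it from random entries nevertheless ask for about $n^{d/2}$ of them. We remove this exponential dependence for the usual random test problem, in which the cores have independent Gaussian entries. Assuming $r\ge(\log nd)^{100}$, we recover the tensor to arbitrary precision, with high probability, from $(ndr)^{O(1)}$ noiseless entries and in polynomial time in real arithmetic. The coordinates of each sampled index are drawn independently from a known law within a constant factor of uniform. The exponent depends only on that factor, and in particular not on the rank. The algorithm estimates moments of very small fractional order, extrapolates them to local second moments, reads the cores off those moments, and finishes with a Gauss–Newton iteration.

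## 1. Introduction

The tensor train format [14] stores a tensor of order $d$ as $d$ small cores. In tensor completion, one must find these cores from a random sample of entries. The format is meant for large $d$, so a basic question is whether completion can be done at a cost polynomial in the size of the cores.

Psenka and Boumal [16] derived the Riemannian Hessian on the manifold of tensors of fixed TT-rank and tested a trust-region method on completion. Their targets have normally distributed cores, mode size $4$ and ranks up to $12$. Each coordinate of a sampled index is drawn from a fixed, possibly non-uniform, law. We study this problem, with a common core size $r$, as the order and the rank grow.

The published theory for it is exponential in $d$. Cai, Li and Xia [5] prove recovery by Riemannian gradient descent with a spectral start, from a sample of size at least $n^{d/2}$. Budzinskiy and Zamarashkin [4] prove local convergence under a coherence assumption and leave initialization open. For noisy completion, there is evidence that the exponent $d/2$ is a computational barrier [2].

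Better bounds are known in other settings. Cross approximation chooses its entries adaptively [15]. Generic tensors of fixed order and CP rank are determined by a nearly linear number of entries, but that result gives no algorithm [8]. Rank-one tensors can be completed by solving two linear systems, one for logarithms and one for signs [7]. Close in spirit is Cheng's algorithm for learning random deterministic automata from random words [6].

In this paper, we show that Gaussian tensor trains with $r\ge(\log nd)^{100}$ can be completed from noiseless entries at a cost polynomial in $n$, $d$ and $r$ jointly. This includes binary modes, and orders as large as $\exp(r^{1/100})/n$.

The main obstacle is that the entries are heavy-tailed: a fixed entry has kurtosis $3(1+2/r)^{d-1}$. For $d\gg r$, empirical second moments are therefore of little use. We show that the conditional second moments on short intervals can still be computed, from moments of order close to zero.

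Several of our tools adapt known ideas. The loss-of-memory estimate uses a path-switching involution in the manner of Karlin and McGregor [12]. Extrapolation in the order of a moment appears in entropy estimation [9]. The first step of core recovery is the spectral method of Hsu, Kakade and Zhang [11]. Signs are found over $\mathbb F_2$ as in [7], and the last stage is Newton's method with a pseudoinverse [3].

The result is theoretical, and its constants are large. We do not treat smaller ranks, noise or finite precision.

## 2. Gaussian tensor trains

Let $n,d\ge2$, $r_0=r_d=1$ and $r_1=\dots=r_{d-1}=r$. A *Gaussian tensor train* is the tensor
$$X(i_1,\dots,i_d)=U_1(i_1)\cdots U_d(i_d),\qquad U_k(i)\in\mathbb R^{r_{k-1}\times r_k},\quad i\in[n],$$
where all core entries are independent $\mathcal N(0,1/r)$. We observe independent pairs $(i,X(i))$. The coordinates of $i$ are independent with a known law $p$, where for a fixed $\alpha\in(0,1]$
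$$\alpha/n\le p(j)\le 1/(\alpha n)\qquad\text{for all }j\in[n].\tag{1}$$

The positions $1,\dots,d$ are *sites*. *Bond* $k$ lies between sites $k$ and $k+1$, and bonds $0$ and $d$ are the *ends*. A *word* $w$ on $(k,k']$ assigns a letter of $[n]$ to each site of that interval. We write
$$W(w)=U_{k+1}(w_{k+1})\cdots U_{k'}(w_{k'}),\qquad p(w)=\prod_j p(w_j).$$
The symbol $\operatorname{avg}$ denotes an average over words with weights $p(w)$, the cores being fixed. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Let $A_k$ and $B_k$ be the Gram matrices of the two interfaces at bond $k$, normalized to trace one:
$$A_k\propto\operatorname{avg}_{x\text{ on }(0,k]}W(x)^\top W(x),\qquad B_k\propto\operatorname{avg}_{y\text{ on }(k,d]}W(y)W(y)^\top ,$$
with $A_0=B_d=1$. The *marginal* of a word $w$ on $(k,k']$ is
$$h(w)=\frac{\operatorname{avg}_{x,y}X(xwy)^2}{\operatorname{avg}_iX(i)^2}=\frac{\operatorname{tr}\big(A_kW(w)B_{k'}W(w)^\top\big)}{Z_{k,k'}},\tag{2}$$
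where $Z_{k,k'}$ makes $\operatorname{avg}_wh(w)=1$.

**Conventions.** Put $N=ndr$. We use three lengths,
$$\ell_0=\Big\lceil C_0\frac{\log nr}{\log n}\Big\rceil,\qquad \Lambda=\Big\lceil C_\Lambda\frac{\log N}{\log n}\Big\rceil,\qquad L=\Big\lceil C_L\frac{\log N}{\log n}\Big\rceil,$$
with constants $C_0\ll C_\Lambda\ll C_L$. A bond $k$ is *deep* if $\ell_0<k<d-\ell_0$. There are $N^{O(1)}$ words of length $O(L)$, and each has weight $N^{-O(1)}$.

The letters $c,C$ denote positive constants depending only on $\alpha$. They never depend on $C_L$ or on the accuracy exponent $K$ below, whereas exponents written $O(1)$ may. A positive number is *moderate* if it lies in $[r^{-C},r^C]$.

## 3. Completion from random entries

We count exact real operations. Elementary functions, random sampling, and singular value and eigenvalue decompositions are available at polynomial cost.

**Theorem 1.** *For each $\alpha$ there are a constant $C_*$ and an algorithm with the following property. Let $r\ge(\log nd)^{100}$, let $X$ be a Gaussian tensor train, and let $p$ satisfy (1). The algorithm receives $n,d,r,p$ and $N^{C_*}$ random entries. With probability at least $1-1/N$, for every $\varepsilon\in(0,1)$, it returns within $N^{C_*}\log\log(10/\varepsilon)$ operations a tensor train $\widehat X$ with ranks at most $r$ and*
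$$\|\widehat X-X\|_F\le\varepsilon\|X\|_F .$$

The probability is over the cores, the sample and the algorithm's random choices. The sample size does not depend on $\varepsilon$.

If $d<10L$, a sample of size $N^{O(1)}$ contains every entry with high probability, and TT-SVD [14] proves the theorem. The same holds if $r$ is bounded, since then $n$ and $d$ are bounded. **From now on we assume the hypotheses of Theorem 1, that $d\ge10L$, and that $r$ is sufficiently large.**

Call $\hat h$ *$\eta$-accurate* if $|\log\hat h(w)-\log h(w)|\le\eta$ for every word of length at most $3\Lambda$. Accurate marginals determine the cores, grouped into short blocks, up to signs and changes of basis.

**Theorem 2.** *There are constants $C_\Lambda,C_1$ such that, with probability at least $1-N^{-3}$ over $X$, the following holds for every $\eta\le r^{-C_1}$ and every $\eta$-accurate $\hat h$. In $N^C$ operations one can compute cuts $0=k_0<\dots<k_J=d$ with gaps at most $\Lambda$, and matrices*
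$$\widehat W(w)=c_j\,\epsilon(w)\,G_{j-1}^{-1}\big(W(w)+E(w)\big)G_j\qquad\text{for all } w\text{ on }(k_{j-1},k_j],$$
$$\widehat A_j=c_j'\,G_j^\top(A_{k_j}+E_j')G_j,\qquad \widehat B_j=c_j''\,G_j^{-1}(B_{k_j}+E_j'')G_j^{-\top}.$$
*Here $\epsilon(w)=\pm1$ and all errors have norm at most $r^{C_1}\eta$. The scalars $c_j,c_j',c_j''$ and the singular values of the real matrices $G_j$ are moderate, and $G_0=G_J=1$. Every inner cut is deep and satisfies $A_{k_j},B_{k_j}\succeq r^{-C_1}I$.*

**Theorem 3.** *For every $K$, if $C_L$ is large enough, then $N^{O(1)}$ random entries and operations give $N^{-K}$-accurate marginals with probability at least $1-N^{-2}$.*

The idea of Theorem 3 is to study
$$F_w(s)=\operatorname{avg}_{x,y}|X(xwy)|^s .$$
We want $s=2$, and we can estimate $s\le1/N$. A cancellation (Lemma 6) replaces everything more than about $L$ sites from $w$ by a factor that does not depend on $w$. What remains is the moment function of a norm that concentrates at scale $r^{-1/4}$. Its logarithm is analytic on a disc of radius about $r^{1/4}$, so extrapolation from $m$ nodes reaches $s=2$ with error $r^{-m/5}$.

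Extrapolation amplifies sampling errors by about $N^m$, so $m$ must stay constant. This accuracy is insufficient when $d$ is superpolynomial in $r$. We therefore compute cores with Theorem 2, use them to predict the extrapolation error, and repeat. The iteration contracts because Theorem 2 loses only a power of $r$.

## 4. Second-order refinement

Once the cores are accurate to a sufficiently small power of $1/N$, their signs solve a linear system over $\mathbb F_2$. We then apply a Gauss–Newton iteration to the *relative* residuals on a fresh sample $\Omega$, that is, to the cost
$$f(Y)=\frac1{2|\Omega|}\sum_{i\in\Omega}\Big(\frac{Y(i)}{X(i)}-1\Big)^2 .$$
Its analysis also bounds the condition number that [16] measures for the unweighted cost.

**Theorem 4.** *Equip the manifold of tensors having the TT-rank of $X$ with the inner product $\operatorname{avg}_iV(i)V'(i)$. If $C_L$ is large enough, there is a sample size $|\Omega|\le N^C$ for which, with probability at least $1-N^{-2}$, the Riemannian Hessian of $f$ at $X$ is positive definite with condition number $N^{O(1)}$.*

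For uniform $p$, this inner product is a multiple of the usual one. Appendices A and B contain the probabilistic estimates. Theorems 2, 3 and 4 are proved in Appendices C, D and E, and Appendix F completes the proof of Theorem 1.

## Appendix A. Proofs for products of Gaussian cores

Put $\tau=r^{1/50}$. The hypothesis on $r$ gives $\log N=o(\tau)$. A quantity is *negligible* if it is at most $e^{-c\tau}$, and an event is *overwhelming* if it fails with negligible probability. Multiplication by $N^{O(1)}$ preserves negligibility.

By (1), $\max p\le\min(1-\alpha/2,\,1/(\alpha n))\le n^{-c}$. We take $C_0$ large enough that $(\max p)^{\ell_0}\le1/r$.

### A.1. Concentration

For a word $w$ on $(k,k']$, put $M(w)=A_k^{1/2}W(w)B_{k'}^{1/2}$. For a unit row vector $g\in\mathbb R^{r_k}$, put
$$Y(w,g)=\sqrt{r_kr_{k'}}\,|gM(w)|\quad(k'<d),\qquad Y(w,g)=\sqrt r\,|M(w)|\quad(k'=d).$$
Averages over $g$ are uniform on the sphere.

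**Lemma 5.** *The following hold with overwhelming probability, for all words $w$ on intervals $(k,k']$ of length at most $8L$.*

*(a) $\|W(w)\|_F\le2\sqrt r$. Moreover $\operatorname{tr}(W(w)^\top A_kW(w))\in[\frac12,2]$ if $k'<d$, and $\operatorname{tr}(W(w)B_{k'}W(w)^\top)\in[\frac12,2]$ if $k>0$.*

*(b) At every deep bond, $\|A_k\|_F,\|B_k\|_F\le r^{-1/3}$.*

*(c) If each of $k,k'$ is deep or an end, then $|\log Y(w,g)|\le r^{-1/4}/2$ for all but a negligible fraction of $g$, and $Z_{k,k'}=(1+o(1))/r$.*

*Proof.* Fix vectors $x,x'$ and let $U,U'$ be independent core matrices with $r$ columns. By Bernstein's inequality, with overwhelming probability,
$$\langle xU,x'U\rangle=\langle x,x'\rangle+O(\sqrt{\tau/r})|x||x'|,\qquad \langle xU,x'U'\rangle=O(\sqrt{\tau/r})|x||x'|.\tag{3}$$
Over $8L\le\tau$ sites, these errors add up to $O(r^{-0.47})$. Apply this to the coordinate vectors and to the eigenvectors of $A_k$, which are independent of later cores. Together with the transposed argument and a union bound, this gives (a).

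For (b), write $A_k\propto\operatorname{avg}_uS(u)$, where $S(u)=W(u)^\top A_{k-\ell_0}W(u)$ and $u$ ranges over words on $(k-\ell_0,k]$. If $u\ne u'$, expand $A_{k-\ell_0}$ in eigenvectors and use the second estimate in (3) at a site where the words differ. This gives $\langle S(u),S(u')\rangle=O(r^{-0.94})$. The pairs $u=u'$ have total weight at most $1/r$. Hence $\|A_k\|_F^2=O(r^{-0.94})$, and likewise for $B_k$.

For (c), let $A\succeq0$ have trace one and $\|A\|_F\le r^{-1/3}$. For a uniform unit vector $y$, the Hanson–Wright inequality gives $r\,yAy^\top=1+O(\tau r^{-1/3})$ with overwhelming probability. Apply this to $g$ and $A_k$ (nothing is needed if $k=0$), and then apply (3) along $w$. Apply it again to $B_{k'}$ and the direction of $gA_k^{1/2}W(w)$, which is uniform and independent of $B_{k'}$. The case $k'=d$ is the transpose of the case $k=0$.

Fubini's theorem and Markov's inequality now give the statement for fixed cores. Finally, $\operatorname{avg}_gY^2=r\|M(w)\|_F^2$ and $Y\le2r^{3/2}$, which gives the estimate of $Z_{k,k'}$. ∎

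### A.2. Loss of memory

Fix $s\in(0,2]$ and an interval of $t\le r$ sites containing neither $1$ nor $d$. A *test function* is a measurable $\varphi:\mathbb R^r\to\mathbb R$ that is positively homogeneous of degree $s$ and satisfies $|\varphi(x)|\le|x|^s$. For a probability measure $\mu$ on the unit sphere, set
$$[\mu,\varphi]=\operatorname{avg}_u\int\varphi(aW(u))\,d\mu(a),\qquad [\mu]=[\mu,|\cdot|^s],$$
where $u$ ranges over words on the interval.

**Lemma 6.** *For deterministic $\mu,\mu'$ and test functions $\varphi,\varphi'$,*
$$\mathbb E\big([\mu,\varphi][\mu',\varphi']-[\mu,\varphi'][\mu',\varphi]\big)^2\le Cn^{-ct}.$$

*Proof.* By Jensen's inequality, we may take $\mu,\mu'$ to be point masses at $a,a'$. Put $\Psi(y,y')=\varphi(y)\varphi'(y')-\varphi'(y)\varphi(y')$, which is antisymmetric. The left side equals
$$\operatorname{avg}_{u,u',v,v'}\ \mathbb E\Big[\Psi\big(aW(u),a'W(u')\big)\,\Psi\big(aW(v),a'W(v')\big)\Big].$$

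Call a site $k$ *separating* if $\{u_k,u_k'\}\cap\{v_k,v_k'\}=\emptyset$. If there is one, let $k$ be the first, and exchange the letters of $u$ and $u'$ at all sites $\ge k$. This is a weight-preserving involution, since it does not change the separating sites. We claim that it reverses the sign of the expectation.

Condition on all matrices other than $U=U_k(u_k)$ and $U'=U_k(u'_k)$. This fixes the factor involving $v,v'$. Let $x,x'$ be the directions of the two vectors arriving at site $k$ along $u,u'$, and let $R,R'$ be the products after site $k$. Up to the same fixed factor, which comes from the two norms, the first factor before and after the exchange is
$$\Psi(xUR,\,x'U'R')\qquad\text{and}\qquad \Psi(xU'R',\,x'UR)=-\Psi(x'UR,\,xU'R').$$
The pairs $(xU,x'U')$ and $(x'U,xU')$ are centered Gaussian with the same covariance, whether $U,U'$ are equal or independent. This proves the claim.

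Only quadruples with no separating site remain. By Hölder's inequality, each contributes at most $4\,\mathbb E|aW(u)|^{4s}\le4e^{12t/r}$. A site fails to separate with probability at most $4/(\alpha n)$. Splitting the alphabet into two nearly equal parts shows that it separates with probability at least $(\alpha/3)^4$. So the remaining quadruples have total weight at most $n^{-ct}$. ∎

**Corollary 7.** *Let $L\le t\le2L$, and let $\mu,\mu',\varphi$ be independent of the cores in the interval. With probability at least $1-n^{-cL}$,*
$$[\mu],[\mu']\ge\tfrac12\qquad\text{and}\qquad\Big|\frac{[\mu,\varphi]}{[\mu]}-\frac{[\mu',\varphi]}{[\mu']}\Big|\le n^{-cL}.$$

*Proof.* The lower bounds follow from (3), Fubini's theorem and Markov's inequality. Then apply Lemma 6 with $\varphi'=|\cdot|^s$, followed by Markov's inequality. ∎

## Appendix B. Proofs for the conditioning of a bond

Let $\mathbb S$ be the space of symmetric $r\times r$ matrices, of dimension $D=r(r+1)/2$. Write $\mathcal S_W(S)=W^\top SW$. For a square core matrix $U$, we have $\|U\|\le3$ with overwhelming probability. By [1, Thm. 1.4G],
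$$\mathbb P(\sigma_r(U)\le x)\le rx,\qquad \mathbb P\big(\sigma_{r-k+1}(U)\le k/(10r)\big)\le e^{-k^2}.\tag{4}$$

### B.1. Short words span the symmetric matrices

**Lemma 8.** *There is a length $\ell\le C\log(nr)/\log n$ with the following property. Fix $A\succeq0$ of trace one and $\ell$ consecutive sites with square cores. With probability at least $1-(nr)^{-c}$,*
$$\operatorname{avg}_u\langle W(u)^\top AW(u),S\rangle^2\ge r^{-C}\|S\|_F^2\qquad\text{for all }S\in\mathbb S.$$

We take $C_0$ large enough that $\ell_0>\ell$.

*Proof.* **Principal angles.** Let $\mathcal E,\mathcal F\subset\mathbb S$ have dimensions $a,b$, and let $O$ be Haar distributed on $SO(r)$. Put $\chi=\|\Pi_{\mathcal E}\mathcal S_O\Pi_{\mathcal F}\|_F$, where $\Pi$ denotes an orthogonal projector. Then $\chi^2$ is the sum of the squared cosines of the principal angles between $\mathcal E$ and $\mathcal S_O\mathcal F$.

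As a function of $O$ in the Frobenius norm, $\chi$ is $2\sqrt{\min(a,b,r)}$-Lipschitz. A $1$-Lipschitz function on $SO(r)$ exceeds its mean by $x$ with probability at most $e^{-crx^2}$ [13]. Thus, with overwhelming probability,
$$\chi\le(\mathbb E\chi^2)^{1/2}+C\sqrt{\tau\min(a,b,r)/r}.\tag{5}$$
The traceless symmetric matrices form an irreducible representation of $SO(r)$. By Schur's lemma,
$$\mathbb E\chi^2\le ab/(D-1)+1,\tag{6}$$
and the term $1$ is absent if both subspaces are traceless.

Say that an operator $\mathcal Q\succeq0$ on $\mathbb S$ has *type* $(t,\gamma)$ if at least $t$ of its eigenvalues are at least $\gamma$. We study two operations:

- A *transport* replaces $\mathcal Q$ by $\mathcal S_U\mathcal Q\mathcal S_U^*$, for a fresh core matrix $U$.
- A *merge* averages two independent operators whose laws are invariant under conjugation by $\mathcal S_O$.

For a transport, let $P$ project onto the $k$ left singular vectors of $U$ with the smallest singular values, and put $\mathcal N=\{S:(I-P)S(I-P)=0\}$. This subspace is rotation invariant in law and has dimension at most $kr$. Also $\mathbb E\|\Pi_{\mathcal N}S\|_F^2\le(2k/r)\|S\|_F^2$. On the event in (4),
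$$\|\mathcal S_US\|_F\ge(k/10r)^2\,\|S-\Pi_{\mathcal N}S\|_F.\tag{7}$$
The following estimates hold with overwhelming probability unless stated otherwise.

**Growth, for $2\le t\le0.99D$.** In a transport, take $k=\lceil10^{-4}r\rceil$. By (5), the top $t$-dimensional eigenspace and $\mathcal N$ satisfy $\chi^2\le4\cdot10^{-4}t$. So at most $0.001t$ squared cosines exceed $1/2$. By (7), type $(t,\gamma)$ becomes $(\lceil0.999t\rceil,c\gamma)$.

In a merge, (5) and (6) give $\chi^2\le0.991t$ for the two top eigenspaces. So at most $0.993t$ cosines exceed $0.999$. The nonzero eigenvalues of the sum of the two projectors are the nonzero numbers $1\pm\cos\theta$. Type $(t,\gamma)$ therefore becomes $(\lceil1.007t\rceil,c\gamma)$.

**Completion, from type $((1-x)D,\gamma)$ with $x\le0.01$.** In a transport with $x\ge r^{-1/4}$, take $k=\lfloor xr/2\rfloor$ and intersect the top eigenspace with $\mathcal N^\perp$. This replaces $(x,\gamma)$ by $(2x,cx^4\gamma)$. If $x<r^{-1/4}$, use $\sigma_r(U)\ge r^{-4}$, which fails with probability at most $r^{-3}$. This gives $(x,r^{-16}\gamma)$.

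In a merge, apply (5) and (6) to the orthogonal complements of the top eigenspaces, and count the cosines above $1/2$. This gives
$$x\mapsto\max(5x^2,\ 5r^{1/4}/D),\qquad\gamma\mapsto\gamma/4.$$

Once $xD\le5r^{1/4}$, perform a *final merge*. Intersect both top eigenspaces with the traceless matrices. Their complements in the traceless space have dimension at most $5r^{1/4}$, so $\chi=o(1)$ for them. The merged operator dominates $(\gamma/4)\Pi_0$, where $\Pi_0$ projects onto traceless matrices. Further averaging preserves this bound.

**The schedule.** Put $e=\lfloor\log_2\min(n,r)\rfloor$ and select $2^e$ distinct letters at each site. Let $\mathcal Q$ be the uniform average of $S(u)\otimes S(u)$ over the selected words, where $S(u)=W(u)^\top AW(u)$.

After one site, $\mathcal Q$ has type $(2,r^{-C})$ with probability $1-O(r^{-2})$. To see this, let $S,S'$ come from two letters whose matrices have first columns $y,y'$. Condition on everything except the second column of the second matrix. The minor $S_{11}S'_{12}-S_{12}S'_{11}$ is then Gaussian with standard deviation $y^\top Ay\,|Ay'|/\sqrt r$. Since $\|A\|\ge1/r$, the minor has modulus at least $r^{-C}$ with the stated probability, while $\|S\|_F,\|S'\|_F\le9$.

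Each later site performs one transport per selected letter, followed by $e$ rounds of merges along a binary tree. Given the earlier sites, the operators in each round are independent and rotation invariant. The bounds above evolve deterministically. Let $\ell$ be the site at which they prescribe the final merge. This takes $O(\log r)$ rounds, so $\ell\le C+C(\log r)/e$.

All merges, and all transports in the growth phase, cost a total factor $r^{-C}$ in $\gamma$. Between transports in the completion phase, $20x\le0.2$ is at least squared until $x$ reaches its floor. Hence the factors $cx^4$ with $x\ge r^{-1/4}$ also multiply to at least $r^{-C}$, and only $O(1)$ sites have $x<r^{-1/4}$. So each selection gives $\mathcal Q\succeq r^{-C}\Pi_0$, except with probability at most $1/r$.

**All letters.** Let $\phi$ be the fraction of selections that fail, so that $\mathbb E\phi\le1/r$. Selections that are disjoint at every site are independent, so $\operatorname{Var}\phi\le\ell r^2/n$. Therefore
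$$\mathbb P(\phi\ge1/2)\le\min(2/r,\ 16\ell r^2/n)\le(nr)^{-1/10}.$$
Averaging over selections gives the uniform average over words. Passing to the weights $p$ costs a factor $\alpha^\ell\ge r^{-C}$.

The quadratic form $Q$ in the statement thus satisfies $Q(S_0+tI)\ge r^{-C}\|S_0\|_F^2$ for traceless $S_0$. By (3), all traces $\operatorname{tr}S(u)$ lie in $[\frac12,2]$, so also $Q(S_0+tI)^{1/2}\ge|t|/2-2\|S_0\|_F$. These two bounds prove the lemma. ∎

### B.2. Quotients of core matrices

We use the following consequence of [1, Thms. 1.6 and 1.7G]. Let $T_0$ be real with $1/6<\|T_0\|\le r^5$, and let $G$ have independent $\mathcal N(0,1/r)$ entries. With probability at least $1-r^{-2}$, the eigenvalues of $T_0+G/6$ are $r^{-C}$-separated and its unit eigenvectors form a basis with condition number at most $r^C$.

**Lemma 9.** *Let $V_1,\dots,V_4$ be independent square core matrices, and put $T=V_1V_2^{-1}$ and $T'=V_4^{-1}V_3$. With probability at least $1-1/r$:*

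*(a) The singular values of the $V_j$ are moderate, and $T,T'$ have moderately conditioned eigenbases.*

*(b) For each of $T,T'$, distinct monomials in the eigenvalues, both of degree $2$ or both of degree $4$, differ by at least $r^{-C}$.*

*(c) Every unit left eigenvector of $T'$ has coordinates of moderate modulus in the basis of unit left eigenvectors of $T$.*

*Proof.* The singular values are handled by (4). Condition on $V_2$, with singular values in $[r^{-4},3]$. The rows of $T$ are then independent Gaussians with covariance at least $I/(9r)$. So we may write $T=T_0+G/6$ with $T_0,G$ independent, where $1/6<\|T_0\|\le r^5$ with overwhelming probability. The same holds for $T'$, using columns. This gives (a), together with separation of the eigenvalues.

For (b), write $G/6=G_0+tI$ with $G_0$ traceless. The scalar $t\sim\mathcal N(0,1/(36r^2))$ is independent of $T_0,G_0$. The eigenvalues are $\mu_a+t$, where the $\mu_a$ are separated and do not depend on $t$.

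After removing common factors, the difference of two monomials is a difference of two nonempty products over disjoint sets of indices. At a root of one product, it has modulus at least $r^{-C}$. As a polynomial in $t$, it therefore has a coefficient of modulus at least $r^{-C}$. By the Remez inequality, it and the removed factors have modulus at least $r^{-C}$ on $[-1,1]$ outside a set of length $r^{-20}$. A union bound over $O(r^8)$ pairs proves (b).

For (c), $T'$ is independent of $T$ and invariant in law under orthogonal conjugation. So each coordinate has the form $zOy$, where $O$ is Haar orthogonal and $z,y$ are complex vectors with $|z|=1\le|y|$. Its real or imaginary part has the law of $\sigma_1O_{11}+\sigma_2O_{22}$ with $\sigma_1\ge1/2$. A $2\times2$ block of $O$ has density $O(r^2)$. Hence the coordinate has modulus below $x$ with probability $O(r^2x)$, and a union bound finishes the proof. ∎

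## Appendix C. Proofs for the recovery of cores

We prove Theorem 2 on the event of Lemma 5. Here $\approx$ means equality up to an error $r^C\eta$. All thresholds are fixed powers of $r$, and $C_1$ is chosen after them.

### C.1. Linear coordinates

For $2\ell_0<k<d-2\ell_0$, define maps from $\mathbb S$ to $\mathbb R^{n^\ell}$ by
$$(\mathcal A_kS)(u)=\sqrt{p(u)}\,\langle W(u)^\top A_{k-\ell}W(u),S\rangle,\qquad (\mathcal B_kS)(v)=\sqrt{p(v)}\,\langle S,W(v)B_{k+\ell}W(v)^\top\rangle,$$
where $u$ is a word on $(k-\ell,k]$ and $v$ is a word on $(k,k+\ell]$. Both maps have norm at most $2$.

For $w$ on $(k,k']$ with $0\le k'-k\le\Lambda$, let $H(w)$ have entries $\sqrt{p(u)p(v)}\,h(uwv)$, with rows indexed by $v$. By (2),
$$H(w)=z\,\mathcal B_{k'}\,\mathcal S_{W(w)}\,\mathcal A_k^*,$$
where $z$ is moderate and independent of $w$. Write $H_k$ for the empty word. The matrices built from $\hat h$ satisfy $\widehat H(w)\approx H(w)$.

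Bond $k$ *passes* if $\sigma_D(\widehat H_k)\ge r^{-C}$. We choose the threshold so that it passes whenever the conclusion of Lemma 8 holds on both of its sides.

At a passing bond, let $\Psi_k\Sigma_k\Phi_k^\top$ be the rank-$D$ truncated SVD of $\widehat H_k$, and put $\Gamma_k=\Psi_k^\top\mathcal B_k$. Since $\Sigma_k\approx z\Gamma_k(\mathcal A_k^*\Phi_k)$, the maps $\Gamma_k$, $\mathcal A_k$ and $\mathcal B_k$ have moderate singular values. Testing on rank-one matrices and using Lemma 5(a) gives $A_k,B_k\succeq r^{-C}I$.

Between passing bonds we can compute
$$\mathcal T(w):=\Psi_{k'}^\top\widehat H(w)\Phi_k\Sigma_k^{-1}\approx z'\,\Gamma_{k'}\mathcal S_{W(w)}\Gamma_k^{-1},\tag{8}$$
where $z'$ is moderate and independent of $w$. The formula extends to the ends: take the word $u$ or $v$ empty there, and $\Gamma=\Psi=\Phi=\Sigma=1$.

Let $\pi$ be the vector of square roots of the word weights. Up to moderate positive factors, $\Psi_k^\top\widehat H_k\pi$ approximates $\Gamma_kA_k$, and $\pi^\top\widehat H_k\Phi_k\Sigma_k^{-1}$ approximates the functional $\langle\Gamma_k^{-1}\,\cdot\,,B_k\rangle$. It remains to replace the unknown map $\Gamma_k$ by a congruence.

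### C.2. Square roots

The map $\mathcal S_W$ determines all the numbers $W_{ac}W_{be}+W_{bc}W_{ae}$, for real or complex $W$. Choose the largest $|W_{ac}^2|$ and take a square root. Division by $W_{ac}$ gives row $a$, then column $c$, and then every other entry. If $\|W\|$ is moderate, this recovers $\pm W$ and amplifies small errors by at most $r^C$.

### C.3. Matrix coordinates

Suppose that bonds $k-1,k,k+1$ pass, and take letters $i\ne j$. Form $P=\mathcal T(j)^{-1}\mathcal T(i)$ at site $k+1$ and $P'=\mathcal T(i)\mathcal T(j)^{-1}$ at site $k$. Their exact counterparts are $\Gamma_k\mathcal S_T\Gamma_k^{-1}$ and $\Gamma_k\mathcal S_{T'}\Gamma_k^{-1}$, with $T,T'$ as in Lemma 9. If $x_aT=\lambda_ax_a$, then $x_a^\top x_b+x_b^\top x_a$ is an eigenvector of $\mathcal S_T$ with eigenvalue $\lambda_a\lambda_b$.

We accept $k$ as a cut if some pair of letters passes four tests:

1. The four matrices $\mathcal T(\cdot)$ have moderate singular values.
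2. $P$ and $P'$ have moderate eigenvalue gaps and moderately conditioned eigenbases.
3. Each has exactly $\binom r2$ triples $(\{\mu,\mu'\},\nu)$ of distinct eigenvalues with $|\mu\mu'-\nu^2|\le r^{-C}$. Call the eigenvalues occurring as $\mu$ or $\mu'$ *diagonal*.
4. A unit eigenvector of $P'$ with diagonal eigenvalue has coordinates of moderate modulus in the unit eigenbasis of $P$.

The thresholds are chosen so that the conclusion of Lemma 9 implies acceptance. For test 3, note that the only identities of this form between the monomials are $\lambda_a^2\cdot\lambda_b^2=(\lambda_a\lambda_b)^2$.

Conversely, suppose the tests pass. By tests 1 and 2, the exact operators have simple spectra, and their eigenpairs are $\approx$ the computed ones, up to phases. Test 3 detects all $\binom r2$ true identities, and hence nothing else. This labels the eigenvectors by pairs $\{a,b\}$.

The vector in test 4 is $\approx\Gamma_k(y^\top y)$ for a complex row $y$. Write $y=\sum_ay_a$, where $y_a$ is a multiple of $x_a$. By test 4, each $|y_a|$ is moderate. The components of this vector in the eigenbasis of $P$ are
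$$\Gamma_k(y_a^\top y_a)\qquad\text{and}\qquad\Gamma_k(y_a^\top y_b+y_b^\top y_a).$$
In this basis, $\Gamma_kS$ has coordinates $Z=G^\top SG$, where $G^{-1}$ has rows $y_a$. The matrix $G$ is complex, with moderate singular values.

We now make it real. Complex conjugation on $\mathbb C^D$ reads $Z\mapsto\Xi^\top\bar Z\,\Xi$, where $\Xi=\bar G^{-1}G$. Recover $\pm\Xi$ by C.2. The range of the real-linear map $z\mapsto z\pm\bar z\,\Xi$ is $\mathbb R^rG$ or $\mathrm i\,\mathbb R^rG$. An orthonormal real basis of it forms the rows of a matrix $G'=G''G$ or $\mathrm i\,G''G$, where $G''$ is real with moderate singular values. Then
$$G'^{-\top}ZG'^{-1}=\pm\,G''^{-\top}SG''^{-1},$$
and $A_k\succ0$ determines the sign.

Each of these steps amplifies errors by at most $r^C$. At every cut we can therefore replace $\Gamma_k$ by a real congruence, up to an error $r^C\eta$. By Lemma 5(a), $\frac12\le\|W(w)\|\le2\sqrt r$. Applying C.2 to (8) gives the matrices $\widehat W(w)$, and C.1 gives $\widehat A_j$ and $\widehat B_j$.

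### C.4. Cuts are frequent

Any $\lfloor\Lambda/3\rfloor$ consecutive bonds in $(3\ell_0,d-3\ell_0)$ contain $t\ge c\Lambda/\ell_0$ candidates $k$ spaced $3\ell_0$ apart. A candidate is accepted unless one of three failures occurs:

- Lemma 8 fails to the left of one of $k-1,k,k+1$.
- Lemma 8 fails to the right of one of them.
- Lemma 9 fails for each of $\lfloor n/2\rfloor$ disjoint pairs of letters.

Expose the cores from left to right for the first and third kinds, and from right to left for the second. Each failure has conditional probability at most $(nr)^{-c}$, given the previous outcomes of its kind. So a given kind affects $t/3$ or more candidates with probability at most $2^t(nr)^{-ct/3}$. This is at most $N^{-5}$ if $C_\Lambda$ is large. A union bound shows that all gaps between cuts are at most $\Lambda$, which proves Theorem 2. ∎

## Appendix D. Proofs for the estimation of marginals

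Fix an integer $m\ge2$, to be chosen below, and put $s_j=j/(mN)$ for $j\in[m]$.

Let $I=(a,b]$ have length at most $3\Lambda$. A *frame* for $I$ is an interval $(k,k']\supset I$ such that $a-k\le2L$ and either $k=0$, or $k$ is deep and $a-k\ge L$. The symmetric conditions are imposed on $k'$. Every $I$ has a frame, and no frame is the whole train.

For a frame and a word $w$ on $I$, put
$$\psi_w(s)=\log\operatorname{avg}_{u,v,g}Y(uwv,g)^s,$$
where $u,v$ range over words on the two margins $(k,a]$ and $(b,k']$. Below, "const" denotes a number independent of $w$. By (2),
$$\psi_w(2)=\log h(w)+\text{const}.\tag{9}$$

### D.1. Small moments are local

**Lemma 10.** *With probability at least $1-mN^Cn^{-cL}$, for all $I$, frames, $w$ and $j$,*
$$\log F_w(s_j)=\psi_w(s_j)+\mathrm{const}+O(n^{-cL}).$$

*Proof.* Write $s=s_j$. For probability measures on the two unit spheres, put
$$\Upsilon_w(\mu,\nu)=\operatorname{avg}_{u,v}\iint|xW(uwv)y|^s\,d\mu(x)\,d\nu(y).$$
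Let $\mu$ be the law of the direction of the prefix product on $(0,k]$, weighted by the $s$th power of its norm. Define $\nu$ similarly from suffixes on $(k',d]$. Then $F_w(s)\propto\Upsilon_w(\mu,\nu)$.

Define $\mu',\nu'$ in the same way from $gA_k^{1/2}$ and $B_{k'}^{1/2}g'$, for uniform unit vectors $g,g'$. Then
$$\Upsilon_w(\mu',\nu')\propto\operatorname{avg}_{u,v,g,g'}|gM(uwv)g'|^s\propto e^{\psi_w(s)}.$$
The first proportionality factor is at least one. By Lemma 5(c), $|gMg'|\ge r^{-2}$ for at least half of the pairs $g,g'$. Since $s\le1/N$, this gives $\Upsilon_w(\mu',\nu')\ge1/4$.

Apply Corollary 7 on the left margin, with
$$\varphi(x)=\tfrac12\operatorname{avg}_v\int|xW(wv)y|^s\,d\nu(y).$$
This is a test function whenever all $\|W(wv)\|\le2\sqrt r$. That event, $\varphi$, $\mu$ and $\mu'$ are independent of the left margin. Next apply the transposed corollary on the right margin, with $\mu'$ fixed. A margin that reaches an end needs no replacement, and we take its brackets to be $1$. The result is
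$$\frac{\Upsilon_w(\mu,\nu)}{[\mu][\nu]}=\frac{\Upsilon_w(\mu',\nu')}{[\mu'][\nu']}+O(n^{-cL}).$$
The four brackets lie in $[\frac12,2]$ and do not depend on $w$. Take logarithms and a union bound. ∎

### D.2. Extrapolation

Let $\omega_j$ be the Lagrange weights that extrapolate from $s_1,\dots,s_m$ to $2$. Then $\sum_j|\omega_j|\le m(2mN)^m$. The remainder
$$\mathcal R\psi=\psi(2)-\sum_j\omega_j\psi(s_j)$$
vanishes on affine functions.

**Lemma 11.** *Let $Y,Y'$ be random variables in $[0,r^2]$ with $|Y-Y'|\le\zeta\le1/r$. Suppose that $|\log Y|\le r^{-1/4}/2$ outside an event of negligible probability. Then $\psi(s)=\log\mathbb EY^s$ and $\tilde\psi(s)=\log\mathbb EY'^s$ satisfy*
$$|\mathcal R\psi|\le r^{-m/5},\qquad|\mathcal R\psi-\mathcal R\tilde\psi|\le r^{1-m/5}\zeta+\text{negligible}.$$

*Proof.* Conditioning on the good event changes both functions negligibly on $[0,2]$, and hence changes both remainders negligibly. We may thus assume $|\log Y|,|\log Y'|\le\beta:=r^{-1/4}$.

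On the complex disc $|s|\le1/(4\beta)$, both moments lie within $0.3$ of $1$. So $\psi$ and $\tilde\psi$ are analytic there, with $|\psi|\le1$ and $|\psi-\tilde\psi|\le C\zeta/\beta$. Suppose that $\phi$ is analytic on this disc and real on the real axis. The Lagrange remainder formula and Cauchy's estimate give
$$|\mathcal R\phi|\le2^m\max_{[0,2]}|\phi^{(m)}|/m!\le(16\beta)^m\sup|\phi|.$$
Apply this to $\psi$ and to $\psi-\tilde\psi$. ∎

### D.3. Proof of Theorem 3

Put $\eta_*=N^{-K}$. We may assume $K\ge m$.

**The data.** For fixed $i$, $|X(i)|$ is a product of $d-1$ independent variables $\chi_r/\sqrt r$ and one $|\mathcal N(0,1/r)|$. Hence $\mathbb E|X(i)|^{\pm2/N}\le C$. With probability $1-O(N^{-3})$ over the cores, $\operatorname{avg}|X|^{\pm2/N}\le N^3$.

It follows that $F_w(2s_j)\le N^C$ and $F_w(s_j)\ge1/F_w(-s_j)\ge N^{-C}$. By Chebyshev's inequality, $N^{O(1)}$ entries give estimates $\widehat F_w(s_j)$ with any prescribed inverse-polynomial relative error and failure probability. Put $\Delta(w)=\sum_j\omega_j\log\widehat F_w(s_j)$. If $C_L$ and the sample are large enough, (9) and Lemma 10 give, for every frame,
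$$\big|\log h(w)-\Delta(w)-\mathcal R\psi_w-\text{const}\big|\le\eta_*/20.\tag{10}$$

**The start.** On each interval take $\hat h\propto e^{\Delta}$, normalized to have average one. Normalization removes the constant and at most doubles the error. By Lemmas 5(c) and 11, $\hat h$ is $3r^{-m/5}$-accurate.

**The iteration.** Given $\eta$-accurate marginals, apply Theorem 2. Each $I$ has a frame whose endpoints are cuts $k_a,k_b$. Split a word $z$ on this frame into blocks and form
$$\widehat M(z)=\widehat A_a^{1/2}\,\widehat W(z_{a+1})\cdots\widehat W(z_b)\,\widehat B_b^{1/2}.$$
The inner changes of basis cancel. By polar decomposition at the two endpoints,
$$\widehat M(z)=\pm\lambda\,O\,(A_{k_a}+E'_a)^{1/2}\prod_j\big(W(z_j)+E(z_j)\big)\,(B_{k_b}+E''_b)^{1/2}\,O',$$
where $\lambda>0$ and the orthogonal matrices $O,O'$ do not depend on $z$.

Expand the product in the errors. Every run of unperturbed blocks has norm at most $2\sqrt r$, so the product differs from $W(z)$ by at most
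$$2\sqrt r\,\big((1+2\sqrt r\,r^{C_1}\eta)^{8L}-1\big).$$
The square roots are stable because $A_{k_a},B_{k_b}\succeq r^{-C_1}I$. Hence there is a constant $C_2$, independent of $m$, with the following property. If $\eta\le r^{-C_2-1}$, the variable $\widehat Y$ built from $\widehat M$ differs from $Y$ by at most $r^{C_2}\eta$, after division by $\lambda$ and a fixed rotation of $g$.

Let $\hat\psi_w$ be the log-moment function of $\widehat Y$. The factor $\lambda$ only adds a linear function to it, which $\mathcal R$ removes. We compute $\mathcal R\hat\psi_w$ to within $\eta_*/20$ by sampling $u,v,g$. By Hoeffding's inequality, $N^{O(1)}$ draws suffice with overwhelming probability. No new entries of $X$ are needed.

Now update
$$\hat h(w)\propto\exp\big(\Delta(w)+\mathcal R\hat\psi_w\big).$$
By (10) and Lemma 11, the new accuracy is at most $2r^{1+C_2-m/5}\eta+\eta_*/4$. Choose $m\ge5(C_1+C_2+2)$. Then all the smallness conditions on $\eta$ hold, and the new accuracy is at most $\eta/2+\eta_*/4$. After $O(\log N)$ rounds it is at most $\eta_*$.

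Theorem 2 holds for all inputs at once, and (10) holds for all frames at once. So the dependence of the iterates on the cores and the data causes no difficulty. ∎

## Appendix E. Proofs for the second-order refinement

Fix the cuts given by Theorem 2. Let $\theta$ assign a matrix to each word on each block, and let $X_\theta$ be the resulting train. Let $\theta_*=(W(w))_w$, so that $X_{\theta_*}=X$. Put $q=(n/\alpha)^\Lambda\le N^C$. Each block has at most $q$ words, each of weight at least $1/q$.

### E.1. Relative perturbations

For $\Theta\ge1$, call an index $i$ *$\Theta$-typical* if $|W(x)|\,\|W(z)\|\le\Theta\,|W(xz)|$ whenever $xz$ is a prefix of $i$. The direction of a proper nonempty prefix product is uniform and independent of $W(z)$. So a fixed index is atypical with probability at most $d^2\sqrt r/\Theta$. For a fixed $\Theta$, with probability at least $1-N^{-3}$, the atypical indices therefore have weight at most $N^5/\Theta$.

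**Lemma 12.** *Let $i$ be $\Theta$-typical. Suppose that each matrix of a possibly complex $\theta$ is within $\xi\le1/(4d\Theta^2)$ of the corresponding matrix of $\theta_*$. Then $|X_\theta(i)/X(i)-1|\le4d\Theta^2\xi$.*

*Proof.* Let $W_j$ be the block matrices along $i$ and $E_j$ their perturbations. Let $a_j,\hat a_j$ be the exact and perturbed prefix products. Then
$$\hat a_b-a_b=\sum_{j\le b}\hat a_{j-1}E_jW_{j+1}\cdots W_b .$$
Since $\|W_j\|\ge1/2$, typicality gives $|a_{j-1}|\,\|W_{j+1}\cdots W_b\|\le2\Theta^2|a_b|$. Induction on $b$ gives $|\hat a_b-a_b|\le4d\Theta^2\xi|a_b|$. ∎

By Cauchy's estimates, the first two derivatives of $\theta\mapsto X_\theta(i)/X(i)$ are at most $C(d\Theta^2)^2$ within distance $1/(8d\Theta^2)$ of $\theta_*$.

### E.2. The Jacobian

Let $\mathcal K$ be the space of infinitesimal changes of basis. These are the directions
$$\delta W(w)=H_{j-1}W(w)-W(w)H_j\quad\text{on block }j,\qquad H_0=H_J=0 .$$
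They do not change the tensor. Let $\rho$ be the codimension of $\mathcal K$. The analogous space at nearby $\theta$ has at least the same dimension, so $\operatorname{rank}\mathrm DX_\theta\le\rho$ near $\theta_*$. Since minors are polynomials, this holds for all $\theta$. Put
$$\mathbf F(\theta)=|\Omega|^{-1/2}\big(X_\theta(i)/X(i)-1\big)_{i\in\Omega}.$$

**Lemma 13.** *For a sufficiently large constant $C$ and a fresh sample of size $N^C$, we have $\sigma_\rho(\mathrm D\mathbf F(\theta_*))\ge N^{-C}$ with probability $1-O(N^{-3})$.*

*Proof.* **Directions at a cut.** We first show that the directions of the prefix products at an inner cut $k$ have second moment matrix at least $\gamma I$, where $\gamma=r^{-C}$. For $k\le L$, this follows from Lemma 5(a) and $A_k\succeq r^{-C_1}I$.

For $k>L$, use Corollary 7 on $(k-L,k]$ with $s=2$ and $\varphi(x)=x_ax_b$, for all $k,a,b$ at once. Let $\mu$ be the law of the prefix direction at $k-L$, and let $\mu'$ be that law weighted by the squared norm. Then $[\mu',\varphi]/[\mu']=(A_k)_{ab}$. Since $\|W(u)\|^2\le4r$, the claim follows. The same holds for suffixes.

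**Small relative derivatives.** Let $V=\mathrm DX_{\theta_*}[\delta\theta]$. Suppose that $|V(i)|\le\xi|X(i)|$ outside an exceptional set of weight at most $\delta=\gamma^2/(8qr)$. We claim that $\delta\theta$ lies within $N^C\xi$ of $\mathcal K$.

At an inner cut $k_j$, write
$$X(xy)=a(x)b(y),\qquad V(xy)=\dot a(x)b(y)+a(x)\dot b(y).$$
Discard the suffixes $y$ for which the exceptional prefixes have weight above $2\delta/\gamma$. They have total weight at most $\gamma/2$, so the remaining directions still have second moment matrix at least $\gamma I/2$.

Among these directions, choose a basis of maximal volume. Every other remaining direction has coefficients at most $1$ in modulus in this basis. Hence its least singular value is at least $\sqrt{\gamma/(2r)}$. Inverting this basis gives a matrix $H_j$ such that
$$|\dot a(x)+a(x)H_j|\le r^C\xi\,|a(x)|\tag{11}$$
outside a set of prefixes of weight at most $2r\delta/\gamma$. At the ends, (11) holds with $H_0=H_J=0$.

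Fix a word $w$ on block $j$. Outside a set of prefixes of weight at most $(1+q)2r\delta/\gamma\le\gamma/2$, (11) holds for both $x$ and $xw$. Since $\dot a(xw)=\dot a(x)W(w)+a(x)\,\delta W(w)$, these prefixes satisfy
$$\big|a(x)\big(\delta W(w)-H_{j-1}W(w)+W(w)H_j\big)\big|\le r^C\xi\,|a(x)|.$$
Their directions have second moment matrix at least $\gamma I/2$. So the matrix in parentheses has norm at most $r^C\xi$, which proves the claim.

**Sampling.** Take $\xi=N^{-C}$ small enough. By the claim, every unit $\delta\theta\perp\mathcal K$ has $|V|>\xi|X|$ on a set of weight above $\delta$. With $\Theta_1=2N^5/\delta$, this gives
$$\operatorname{avg}_i\ \mathbf 1\{i\text{ is }\Theta_1\text{-typical}\}\,\big(V(i)/X(i)\big)^2\ge\xi^2\delta/2.$$
The gradients in this quadratic form have norm at most $N^C$, and there are at most $dqr^2$ parameters. Hoeffding's inequality, applied to each entry of the form, transfers the bound to a sample of size $N^C$. ∎

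We fix such a sample size with $|\Omega|\ge Ndq^2$, and put $\Theta_2=N^8|\Omega|$. With probability $1-O(N^{-3})$, every sampled index is $\Theta_2$-typical. Then $\mathbf F$ has first and second derivatives at most $N^C$ on a ball of radius $N^{-C}$ about $\theta_*$.

*Proof of Theorem 4.* Use the cuts obtained from the exact marginals. The Euclidean gradient of $f$ vanishes at $X$, so the curvature term of the Riemannian Hessian [16] vanishes. The Hessian form at $V=\mathrm DX_{\theta_*}[\delta\theta]$ is therefore $|\mathrm D\mathbf F(\theta_*)\delta\theta|^2$.

The tensor $X$ has rank $r$ at every inner cut. By [10], applied to the blocks, every tangent vector has this form, and $\delta\theta$ can be chosen so that the contributions of the $J$ blocks are orthogonal. For any $\delta\theta$, the squared norm of the contribution of block $j$, divided by $\operatorname{avg}X^2$, is
$$\operatorname{avg}_w\operatorname{tr}\big(A_{k_{j-1}}\,\delta W(w)\,B_{k_j}\,\delta W(w)^\top\big)\big/Z_{k_{j-1},k_j}.$$
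This is within a factor $N^C$ of $\sum_w\|\delta W(w)\|_F^2$.

The orthogonal choice of $\delta\theta$ bounds the Hessian form above by $N^C\operatorname{avg}V^2/\operatorname{avg}X^2$. The choice $\delta\theta\perp\mathcal K$, with Lemma 13 and the triangle inequality, bounds it below by $N^{-C}\operatorname{avg}V^2/\operatorname{avg}X^2$. ∎

### E.3. Signs

Apply Theorems 3 and 2 with $\eta=N^{-K}$, and only then draw $\Omega$. Let $\widetilde X$ be the train with matrices $\widehat W(w)$. By Lemma 12, for every $i=(w_1,\dots,w_J)\in\Omega$,
$$\widetilde X(i)=\lambda\,\epsilon(w_1)\cdots\epsilon(w_J)\,X(i)\,\big(1+O(N^C\eta)\big),$$
where $\lambda>0$ is independent of $i$. For large $K$, each sample therefore reveals $\prod_j\epsilon(w_j)$. This is a linear equation over $\mathbb F_2$, and we solve the resulting system by elimination.

Suppose that the ratio of a candidate solution to $\epsilon$ is not constant on some block. Conditioning on the other blocks shows that a random index violates this candidate with probability at least $1/q$. There are at most $2^{dq}$ candidates, and $2^{dq}e^{-|\Omega|/q}\le N^{-3}$. So the solution found agrees with $\epsilon$ up to one sign per block.

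Correct the signs, and multiply the train by a fixed scalar so that it matches one observed entry. As a function of its matrices, this model is $X_\theta$ after a linear change of parameters with moderate singular values. The current point corresponds to some $\theta_0$ with $|\theta_0-\theta_*|\le N^C\eta$. The bounds on $\mathbf F$ persist in the algorithm's parameters, which we use from here on.

### E.4. Quadratic convergence

For large $K$, $\mathrm D\mathbf F(\theta_0)$ has rank exactly $\rho$. Let the columns of $Q$ be an orthonormal basis of its range, and put $\mathbf G=Q^\top\mathbf F$. On a ball of radius $N^{-C}$ about $\theta_*$, the map $\mathrm D\mathbf G$ is onto $\mathbb R^\rho$ with least singular value at least $N^{-C}$. Iterate
$$\theta_{t+1}=\theta_t-\mathrm D\mathbf G(\theta_t)^{+}\,\mathbf G(\theta_t).$$
Taylor's formula gives
$$|\theta_{t+1}-\theta_t|\le N^C|\mathbf G(\theta_t)|,\qquad|\mathbf G(\theta_{t+1})|\le N^C|\mathbf G(\theta_t)|^2 .$$
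For large $K$, the iteration stays in the ball and converges to a zero $\theta_\infty$ of $\mathbf G$, with $|\theta_t-\theta_\infty|\le2^{-2^t}$. The convergence is uniform over starting points on the segment $[\theta_*,\theta_0]$.

It remains to show that $X_{\theta_\infty}=X$. Since $\mathbf G$ is a function of $X_\theta$, we have $\ker\mathrm DX_\theta\subset\ker\mathrm D\mathbf G(\theta)$. The rank bound forces equality throughout the ball. Hence $X_\theta$ is locally constant on the manifold $\{\mathbf G=0\}$. The limits of the iteration started along the segment form a continuous path in this manifold from $\theta_*$ to $\theta_\infty$. So $X_{\theta_\infty}=X_{\theta_*}=X$.

## Appendix F. Computational complexity analysis

The constants are chosen in the following order, each depending only on $\alpha$ and those before it:

1. $C_0$, $C_\Lambda$ and $C_1$ (Appendices A–C).
2. The number $m$ of extrapolation nodes (D.3).
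3. The size of $\Omega$, and then the accuracy exponent $K$ (Appendix E).
4. $C_L$, and then the sample sizes in D.3.
5. The lower bound on $r$.

The constant $\gamma$ in Lemma 13 does not depend on $C_L$ once $C_L$ is large, so this order is not circular.

Estimating the moments uses $N^{O(1)}$ entries. Each of the $O(\log N)$ correction rounds costs $N^{O(1)}$ operations, as do the sign system and each Newton step. The failure probabilities add up to $O(N^{-2})\le1/N$.

On the unit ball about $\theta_*$, the map $\theta\mapsto X_\theta/\|X\|_F$ is $\exp(N^C)$-Lipschitz. Indeed, it is a product of at most $d$ blocks of norm at most $N^C$, and a typical index has $|X(i)|\ge(2\Theta_2)^{-d}$. Thus $O(\log N+\log\log(10/\varepsilon))$ Newton steps give relative Frobenius error at most $\varepsilon/(1+\sqrt d)$.

Finally, split each block into single sites. This gives an ordinary tensor train with ranks at most $qr$. TT rounding to rank $r$ has polynomial cost, and its error is at most $\sqrt{d-1}$ times that of the best rank-$r$ approximation [14]. Since $X$ has ranks at most $r$, the rounded train is within $\varepsilon\|X\|_F$ of $X$. This proves Theorem 1. ∎
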